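# A Short Proof of the Drineas–Mahoney Bound for the Nyström Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method replaces an $n\times n$ Gram matrix $G$ by a matrix $\tilde G_k=CW_k^+C^T$ of rank at most $k$, built from $c$ sampled columns. Drineas and Mahoney bounded its error in the spectral norm and, by a separate and longer argument, in the Frobenius norm. We derive both bounds from one three-line chain of inequalities. If columns are sampled in proportion to the diagonal of $G$, and $G_k$ is the best rank-$k$ approximation to $G$, then

$$\mathbf E\,\|G-\tilde G_k\|_\xi\le\|G-G_k\|_\xi+\frac{2}{\sqrt c}\,\mathbf{Tr}(G),\qquad \xi=2,F,$$

and a corresponding bound holds with high probability. For the Frobenius norm, this lowers the number of columns needed for additional error $\epsilon\,\mathbf{Tr}(G)$ from $64k/\epsilon^4$ to $4/\epsilon^2$. The original statement prints $G_{ii}^2$ where its proof uses $G_{ii}$. We show that the printed version is false in general, and we prove it whenever the nonzero diagonal entries are at least $1$.

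## 1 Introduction

### 1.1 Background

Kernel methods work with the symmetric positive semidefinite (SPSD) matrix $G$ of inner products among $n$ data points. When $n$ is large, even forming this matrix is expensive. Williams and Seeger [14] proposed reconstructing it from a matrix $C$ of sampled columns and the corresponding principal submatrix $W$. Drineas and Mahoney [5, Theorem 3] gave the first guarantee for arbitrary SPSD input. They rescale the sample, truncate $W$ to rank $k$, and compare $CW_k^+C^T$ with the best rank-$k$ approximation to $G$.

Their proof has two branches. The spectral norm bound is deduced from a theorem on the randomized singular value decomposition (SVD) [4], and its additional error decays as $c^{-1/2}$. The Frobenius norm bound takes five further lemmas, and its additional error decays as $(k/c)^{1/4}$.

The same two rates appear in the analysis of uniform sampling by Kumar, Mohri, and Talwalkar [9]. Mahdavi, Yang, and Jin [10] asked when the Frobenius rate can match the spectral one. They showed, using perturbation theory for invariant subspaces, that it does when $G$ has a large eigengap. Other work gives finer guarantees for different approximations, namely the untruncated matrix $CW^+C^T$ [2, 6, 8] and its truncation $(CW^+C^T)_k$ [13].

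### 1.2 Summary of Main Result

One point in the statement of [5, Theorem 3] must be settled first. Write $G=X^TX$, and let $X^{(i)}$ be the $i$-th column of $X$. The proof in [5, Section 4.3] uses sampling probabilities $p_i$ and additional error $\epsilon M$, where

$$p_i=\frac{|X^{(i)}|^2}{\|X\|_F^2}=\frac{G_{ii}}{\mathbf{Tr}(G)},\qquad M=\|X\|_F^2=\mathbf{Tr}(G).\tag{1}$$

The statement instead prints

$$p_i=\frac{G_{ii}^2}{\sum_jG_{jj}^2},\qquad M=\sum_jG_{jj}^2.\tag{2}$$

The text of [5] treats (1) and (2) as equal, as they are when $G$ has unit diagonal. In general they differ, and the statement with (2) is false (Section 5.2). The theorem established in [5] is the one with (1).

We assume only that

$$G_{ii}\le Mp_i\qquad\text{for } i=1,\dots,n.\tag{3}$$

This holds for (1) for every nonzero $G$. It also holds for (2) if every nonzero $G_{ii}$ is at least $1$. Under (3), Theorem 2 below gives all four conclusions of [5, Theorem 3]: both norms, in expectation and with high probability, for every $k$ and with the original constants. It also shows that the sample size for the spectral norm suffices for the Frobenius norm, with no eigengap assumption.

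The idea is that the Nyström error has the same eigenvalues as $QGQ$, where $Q$ projects away from the top $k$ eigenvectors of an unbiased estimate $H$ of $G$. Replacing $G$ by $H$ in this expression gives exactly $H-H_k$.

### 1.3 Outline of the Paper

Section 2 lists the linear algebra that we use, and Section 3 proves the one probabilistic estimate that we need. Section 4 contains the algorithm, the main theorem, and its proof. Section 5 compares the proof with earlier ones and gives an example that limits what can be proved. Section 6 concludes.

## 2 Review of Relevant Linear Algebra

We write $|x|$ for the Euclidean length of a vector. Throughout, $\|\cdot\|_\xi$ is either the spectral norm ($\xi=2$) or the Frobenius norm ($\xi=F$).

Let $A=\sum_{t=1}^r\sigma_tu_tv_t^T$ be an SVD, with $\sigma_1\ge\dots\ge\sigma_r>0$. The Moore–Penrose inverse of $A$ is $A^+=\sum_{t=1}^r\sigma_t^{-1}v_tu_t^T$. The truncation $A_k$ keeps the first $\min(k,r)$ terms of the SVD, with ties broken arbitrarily, and $A_k^+$ means $(A_k)^+$.

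We use three textbook facts [7]:

$$\|A^TA\|_\xi=\|AA^T\|_\xi,\tag{4}$$

$$\|QAQ\|_\xi\le\|A\|_\xi\quad\text{if $Q$ is an orthogonal projection},\tag{5}$$

$$\|A-A_k\|_\xi\le\|A-B\|_\xi\quad\text{if }\mathrm{rank}(B)\le k.\tag{6}$$

The first holds because $A^TA$ and $AA^T$ have the same nonzero eigenvalues. The last is the Eckart–Young–Mirsky theorem, which says that $A_k$ is a best rank-$k$ approximation.

## 3 Review of Random Sampling

Draw indices $i_1,\dots,i_c$ independently from a distribution $\{p_i\}_{i=1}^n$. Let $S\in\mathbb R^{n\times c}$ have $t$-th column $e_{i_t}/\sqrt{cp_{i_t}}$, where $e_i$ is the $i$-th standard basis vector. (This matrix is called $SD$ in [5].) Fix $\delta\in(0,1)$ and put $\eta=1+\sqrt{8\log(1/\delta)}$.

We use McDiarmid's inequality [11]. Suppose $f$ is a function of $c$ independent random variables, and changing any one of them changes $f$ by at most $b$. Then for $s>0$,

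$$\mathbf{Pr}(f>\mathbf Ef+s)\le\exp\!\big(-2s^2/(cb^2)\big).$$

The next estimate and its method of proof are due to Drineas, Kannan, and Mahoney [3]. We prove it in full so that our argument depends on no result from [3, 4, 5].

**Theorem 1** *Let $X$ be a matrix with $n$ columns, and let $M>0$ satisfy $|X^{(i)}|^2\le Mp_i$ for all $i$. Put $\Delta=\|XX^T-XSS^TX^T\|_F$. Then $\mathbf E\Delta\le M/\sqrt c$, and $\Delta\le\eta M/\sqrt c$ with probability at least $1-\delta$.*

*Proof:* The matrix $XSS^TX^T$ is the average of the $c$ i.i.d. matrices $Z_t=X^{(i_t)}(X^{(i_t)})^T/p_{i_t}$. They satisfy $\|Z_t\|_F\le M$. They also satisfy $\mathbf EZ_t=XX^T$, since any column with $p_i=0$ is zero. By independence,

$$(\mathbf E\Delta)^2\le\mathbf E\Delta^2=\frac1c\Big(\mathbf E\|Z_1\|_F^2-\|XX^T\|_F^2\Big)\le\frac{M^2}{c}.$$

Changing one index changes $\Delta$ by at most $2M/c$. McDiarmid's inequality with $s=(\eta-1)M/\sqrt c$ gives $\mathbf{Pr}(\Delta>\eta M/\sqrt c)\le e^{-(\eta-1)^2/2}\le\delta$. ◇

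## 4 Approximating a Gram Matrix

### 4.1 The Algorithm and the Main Theorem

The algorithm is that of [5], unchanged.

> **Data:** an $n\times n$ SPSD matrix $G$, probabilities $\{p_i\}_{i=1}^n$, and integers $1\le c\le n$ and $0\le k\le c$.
>
> **Result:** an $n\times n$ matrix $\tilde G_k$.
>
> - Draw $S$ as in Section 3.
> - Form $C=GS$ and $W=S^TGS$.
> - Output $\tilde G_k=CW_k^+C^T$.
>
> Algorithm 1: The rank-$k$ Nyström approximation.

**Theorem 2** *Let $G$ be SPSD, let $\{p_i\}$ and $M>0$ satisfy (3), and let $\tilde G_k$ be the output of Algorithm 1. Let $\epsilon>0$ and $\xi\in\{2,F\}$. If $c\ge4/\epsilon^2$ or $c\ge64k/\epsilon^4$, then*

$$\mathbf E\,\|G-\tilde G_k\|_\xi\le\|G-G_k\|_\xi+\epsilon M.\tag{7}$$

*If $c\ge4\eta^2/\epsilon^2$ or $c\ge64k\eta^2/\epsilon^4$, then with probability at least $1-\delta$,*

$$\|G-\tilde G_k\|_\xi\le\|G-G_k\|_\xi+\epsilon M.\tag{8}$$

With the choice (1), the first condition in each pair gives the spectral norm bounds (19) and (20) of [5]. The second gives the Frobenius norm bounds (17) and (18) of [5]. The second condition is listed only to make this correspondence explicit: apart from trivial cases, it implies the first.

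### 4.2 Proof of Theorem 2

Put $X=G^{1/2}$, so that $X$ is symmetric and $X^2=G$. Let

$$Y=XS,\qquad H=YY^T.$$

These matrices appear only in the analysis. The following lemma is deterministic.

**Lemma 1** *For every matrix $S\in\mathbb R^{n\times c}$ and every $k\ge0$,*

$$\|G-\tilde G_k\|_\xi\le\|G-G_k\|_\xi+2\|G-H\|_\xi.$$

*Proof:* We have $C=XY$ and $W=Y^TY$. Take an SVD $Y=\sum_{t=1}^r\sigma_tu_tv_t^T$ whose right singular vectors are the eigenvectors of $W$ used to define $W_k$. Then

$$H=\sum_{t=1}^r\sigma_t^2u_tu_t^T,\qquad YW_k^+Y^T=\sum_{t\le\min(k,r)}u_tu_t^T.$$

Hence $Q=I-YW_k^+Y^T$ is an orthogonal projection, and

$$G-\tilde G_k=XQX,\qquad QHQ=H-H_k.$$

Applying (4) to $A=QX$ gives

$$\|G-\tilde G_k\|_\xi=\|QGQ\|_\xi.\tag{9}$$

Since $QGQ=(H-H_k)+Q(G-H)Q$,

$$\begin{aligned}
\|QGQ\|_\xi&\le\|H-H_k\|_\xi+\|G-H\|_\xi&&\text{by the triangle inequality and (5)}\\
&\le\|H-G_k\|_\xi+\|G-H\|_\xi&&\text{by (6)}\\
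&\le\|G-G_k\|_\xi+2\|G-H\|_\xi&&\text{by the triangle inequality.}
\end{aligned}$$

◇

Because $|X^{(i)}|^2=G_{ii}$, condition (3) is the hypothesis of Theorem 1. Also, $\|G-H\|_\xi\le\|G-H\|_F=\Delta$. So the additional error in Lemma 1 is at most $2M/\sqrt c$ in expectation, and at most $2\eta M/\sqrt c$ with probability at least $1-\delta$. This proves (7) and (8) under the first condition in each pair.

If $k\ge1$ and $\epsilon\le1$, the second condition implies the first. If $k=0$, then $\tilde G_k=G_k=0$ and there is nothing to prove. If $\epsilon>1$, then (9), (5), and (3) give $\|G-\tilde G_k\|_\xi\le\|G\|_\xi\le\mathbf{Tr}(G)\le M<\epsilon M$ for every sample. This completes the proof of Theorem 2.

## 5 Discussion

### 5.1 Relationship to Earlier Proofs

Each ingredient above has a precedent.

- The representation of $G-\tilde G_k$ by a projection comes from [5, Lemma 1].
- Comparing $G$ with the empirical average $H$ underlies [5] and, in operator language, [8, 10].
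- The chain ending the proof of Lemma 1 is the familiar one showing that $\|A-B_k\|\le\|A-A_k\|+2\|A-B\|$. That inequality appears in Achlioptas and McSherry [1] for the spectral norm, and in Tropp, Yurtsever, Udell, and Cevher [12] for the Frobenius norm.

That last inequality does not itself bound the Nyström error, because $\tilde G_k$ is in general different from $H_k$. The link is (9). Exchanging $A^TA$ for $AA^T$ is routine in spectral norm arguments, and for $\xi=2$ the statement of Lemma 1 is already in [5], by way of [4]. Our contribution is to observe that this exchange lets the same chain handle both norms. We have not found this argument, or the resulting Frobenius bound without an eigengap, in the literature.

For comparison, [5] expands $\|G-\tilde G_k\|_F^2$ into three terms (Lemma 2 there). It compares two of them with fourth powers of the singular values of the sample (Lemmas 3 and 4). It then relates those singular values to the spectrum of $G$ by the Hoffman–Wielandt inequality (Lemma 5), and proves a sampling bound for a product of four matrices (Lemma 6). The factor $k$ in the sample size comes from Cauchy–Schwarz in these steps, and the power $\epsilon^{-4}$ comes from a final square root.

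The present proof needs none of these five lemmas, nor the SVD theorem of [4], nor the subspace perturbation theory of [10]. It adds no tool in their place: (6) is already used in [5], and the bounded-differences argument is already part of the result that [5] imports from [3].

### 5.2 Sharpness and the Printed Normalization

A single example shows both that the rate $c^{-1/2}$ is optimal for Algorithm 1 and that (2) cannot be used for every $G$. Let $J_a$ be the $a\times a$ matrix of ones.

**Proposition 1** *For an integer $m\ge2$ and a real $\tau>0$, let $a=m^2+m$, $b=m^2-m$, and $G=\tau\,\mathbf{diag}(J_a,J_b)$. Run Algorithm 1 with $k=1$, $c=m^2$, and uniform probabilities, which both (1) and (2) prescribe. For all sufficiently large $m$ and all $\tau$, with probability at least $0.15$,*

$$\|G-\tilde G_1\|_\xi=\|G-G_1\|_\xi+\frac{\mathbf{Tr}(G)}{\sqrt c},\qquad\xi=2,F.$$

*Proof:* The nonzero eigenvalues of $G$ are $\tau a$ and $\tau b$, so $\|G-G_1\|_\xi=\tau b$. Let $N$ count the sampled indices in the first block. Since $n/c=2$, we have $W=2\tau\,\mathbf{diag}(J_N,J_{c-N})$ after reordering the sample.

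If $N<c/2$, truncation keeps the second block, and $\tilde G_1=\tau\,\mathbf{diag}(0,J_b)$. The error is then $\tau a$, which exceeds $\tau b$ by $2m\tau=\mathbf{Tr}(G)/\sqrt c$.

The variable $N$ is binomial, with mean $(c+m)/2$ and variance $(m^2-1)/4$. By the central limit theorem, $\mathbf{Pr}(N<c/2)$ tends to the probability that a standard normal variable is below $-1$. That probability exceeds $0.158$. ◇

By (6), the additional error is never negative. Its expectation in this example is therefore at least $0.15\,\mathbf{Tr}(G)/\sqrt c$, so Theorem 2 is sharp up to a constant factor.

Now fix $\epsilon>0$ and $\delta<0.15$. Take $m$ large enough that Proposition 1 applies and $c$ meets all four sample size conditions of [5]. The additional error allowed by (2) is $\epsilon\sum_iG_{ii}^2=\epsilon\tau\,\mathbf{Tr}(G)$. If $\tau<0.15/(\epsilon m)$, all four printed conclusions fail. The cause is scaling: the error is linear in $\tau$, while $\sum_iG_{ii}^2$ is quadratic.

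## 6 Conclusion

The additional error of the rank-$k$ Nyström approximation is at most twice the error of one sampled matrix product, in either norm. The theorem of Drineas and Mahoney follows, with a Frobenius norm sample size that is independent of $k$ and has the optimal order in $\epsilon$.

Two matters are not settled here. The first is the best constant in the expectation bound, which lies between $0.15$ and $2$. The second is the question in [5] of whether sampling by the squared column lengths of $G$ gives additional error on the scale of $\|G\|_F$. Lemma 1 holds for that distribution too, but (3) forces $M\ge\mathbf{Tr}(G)$, so Theorem 1 cannot supply the smaller scale.
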